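# A Period-Two Law for Iterative Hard Thresholding on Quadratic Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse optimization problems are often solved by iterative hard thresholding (IHT). Its general convergence theory stops at the stepsize $1/L_s$, where $L_s$ is the restricted smoothness modulus, although the unit stepsize of compressed sensing typically lies beyond this value. We determine the long-run behavior of IHT on quadratic objectives for every constant stepsize, with ties broken by a fixed priority. Either the iterates tend to infinity, or the selected index sets become periodic with period at most two and the even and odd iterates converge linearly. No convexity, rank or nondegeneracy assumption is needed. For least squares, divergence is impossible up to the stepsize $2/L_s$. The alternative extends to proximal gradient iterations with any lower bounded piecewise linear-quadratic penalty, under a fixed selection rule. Period two occurs in a standard setting. Take Gaussian measurements in an asymptotic restricted isometry regime, small nonzero noise, and a sparsity level at least twice the true one. Then unit-step IHT, started at the true signal, fails to converge with probability tending to one. For strongly convex objectives that are not quadratic, every period occurs at stepsizes arbitrarily close to $1/L_s$.

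## 1 Introduction

Variable selection, compressed sensing and network pruning lead to the problem

$$\min f(x)\quad\text{s.t.}\quad x\in C_s:=\{x\in\mathbb R^n:\|x\|_0\le s\}.\tag{1}$$

A basic method for (1) uses the operator $H_s$, which keeps $s$ entries of largest magnitude.

> **Algorithm 1 (IHT).** Given $x^0\in C_s$ and $\gamma>0$, take $x^{k+1}\in H_s(x^k-\gamma\nabla f(x^k))$, breaking ties in favor of smaller indices.

Damadi & Shen (2022) proved a descent property of Algorithm 1 for $\gamma\le1/L_s$. They deduced that a sequence with bounded sublevel sets converges if the HT-stable stationary points have distinct objective values. Beyond $1/L_s$ the objective can increase, and these arguments no longer apply. Yet the IHT of Blumensath & Davies (2009) uses $\gamma=1$ with $L_s=1+\delta_{2s}$, where $\delta_{2s}$ is the restricted isometry constant. Its guarantees bring the iterates within a multiple of the noise level of the signal, and do not say what happens there. This raises three questions.

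- (Q1) What can an IHT sequence do when $\gamma>1/L_s$?
- (Q2) Can it keep exploring new patterns of supports, for instance at degenerate points?
- (Q3) Does unit-step IHT converge on standard random problems with noise?

### Summary of contributions

Except in Example 3, $f$ is quadratic. Ties are broken by a fixed priority.

- We answer (Q1) and (Q2). For every stepsize, a sequence either tends to infinity or converges linearly to a cycle of length at most two, with eventually periodic index sets (Theorem 2). The theorem covers piecewise linear-quadratic penalties. It includes the constraint $C_s\cap\mathcal X$ with $\mathcal X$ polyhedral, group sparsity, and the $\ell_0$, $\ell_1$, capped $\ell_1$, SCAD and MCP penalties.
- If the objective and penalty are bounded below, divergence is impossible for $\gamma\le2/L_s$, and the cycle is a single point for $\gamma\le1/L_s$ (Corollary 1). Both constants are sharp.
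- We answer (Q3) negatively in an asymptotic Gaussian model with overestimated sparsity and small noise, for the sequence started at the true signal. For a range of larger stepsizes, no starting point gives a convergent sequence (Theorem 3).

## 2 Related work

Blumensath & Davies (2008) and Beck & Eldar (2013) prove convergence for least squares when $\gamma\|A\|^2<1$, under rank conditions on $A$. Attouch et al. (2013) treat bounded sequences for semialgebraic problems with $\gamma<1/L$, and Li & Pong (2018) supply exponents that give linear rates. Cartis & Thompson (2015) analyze IHT on Gaussian problems through its stable points, with the stepsize restricted to ensure descent. Longer steps are known to be safe for weakly convex penalties (Bayram, 2016), a class that excludes hard thresholding. Identification of the active face is usually proved under a nondegeneracy condition (Liang et al., 2017).

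Our energy is not new. It is the two-step energy of symmetric threshold networks (Goles & Olivos, 1980), extended to subgradient maps by Poljak & Turzík (1986) and to analog networks by Marcus & Westervelt (1989). We observe that IHT on a quadratic is such a network.

The energy alone does not prove convergence. The state space is infinite, the map is discontinuous, and an exchange of coordinates may lower the energy by an arbitrarily small amount. Damadi & Shen (2022, Corollary 2) face the same difficulty at $\gamma=1/L_s$, and measure descent on the old index set only. We follow this idea. The main new ingredient is a finite switching theorem (Proposition 1), which removes the need for any separation or nondegeneracy assumption.

**Table 1.** Convergence results without sparsity relaxation.

| Paper | Objective | Stepsize | Further assumptions | Conclusion |
|---|---|---|---|---|
| Beck & Eldar (2013) | least squares | $\gamma<1/L$ | $s$-regular matrix | convergence |
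| Attouch et al. (2013) | smooth, semialgebraic | $\gamma<1/L$ | bounded sequence | convergence |
| Damadi & Shen (2022) | restricted smooth | $\gamma\le1/L_s$ | bounded sublevel sets, distinct stable values | convergence |
| Theorem 2 | quadratic | any | fixed tie rule | divergence, or period at most two |

## 3 Definitions

Let $f(x)=f(0)-\langle c,x\rangle+\frac12\langle x,Qx\rangle$ with $Q$ symmetric. Put $W=I-\gamma Q$ and $b=\gamma c$, so that $x-\gamma\nabla f(x)=Wx+b$.

**Definition 1 (Penalty).** A piecewise linear-quadratic penalty is a function $g(x)=\min\{g_i(x):x\in M_i\}$, equal to $+\infty$ outside $\bigcup_iM_i$. The pieces $M_1,\dots,M_N$ are nonempty closed convex polyhedra, and the $g_i$ are polynomials of degree at most two. We require that $h_i(x):=\frac12\|x\|^2+\gamma g_i(x)$ be $\sigma$-strongly convex on the affine hull of $M_i$, for some $\sigma>0$.

**Definition 2 (Thresholding sequence).** Given $x^k$, let $(i_{k+1},x^{k+1})$ solve

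$$\min\{h_i(x)-\langle x,Wx^k+b\rangle:\ 1\le i\le N,\ x\in M_i\},\tag{2}$$

with the smallest possible $i$. The *active face* $F_k$ is the face of $M_{i_k}$ that contains $x^k$ in its relative interior.

This is the proximal gradient method for $f+g$. Algorithm 1 is the case $g_i=0$, with the $s$-dimensional coordinate subspaces as pieces, in lexicographic order.

**Remark 1.** The strong convexity requirement is harmless when $g$ is bounded below. In that case the minimizers of (2) form a nonempty bounded set. Choose one in a face of least dimension. The Hessian of $h_i$ on that face is positive semidefinite. It has no null direction, since moving along one would give a minimizer in a smaller face. So we may replace the pieces by those of their faces on which $h_i$ is strongly convex. The optimal value of (2) is unchanged, and Definition 2 gives a proximal gradient sequence for the original $g$.

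**Definition 3 (Modulus).** $L>0$ is any constant with $\langle d,Qd\rangle\le L\|d\|^2$ on $\operatorname{span}(M_i-M_j)$ for all $i,j$. For IHT, this is the restricted smoothness modulus $L_s$.

**Definition 4 (Cycles).** A pair $(p,q)$ is a *2-cycle* if $q$ solves (2) at $x^k=p$ and $p$ solves (2) at $x^k=q$. It is *genuine* if $p\ne q$.

For IHT, $(p,p)$ is a 2-cycle exactly when $p$ is an *HT-stable stationary point*. This means that $\nabla f(p)$ vanishes on the support of $p$, and the $s$-th largest $|p_i|$ is at least $\gamma\|\nabla f(p)\|_\infty$.

## 4 Results

The proofs are in the Appendix.

### 4.1 Two-step descent property

For $x\in M_i$ and $x'\in M_j$, define

$$E_{ij}(x,x')=h_i(x)+h_j(x')-\langle x,Wx'\rangle-\langle b,x+x'\rangle+2\gamma f(0).$$

We omit the labels $i,j$ when they are clear. For $k\ge1$, put $E_k=E(x^k,x^{k+1})$, and let $\bar x^k$ minimize $E(\cdot,x^{k+1})$ over the old piece $M_{i_k}$.

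**Theorem 1.** *For every $\gamma>0$ and $k\ge1$,*

$$E_{k+1}\le E(\bar x^k,x^{k+1})\le E_k-\tfrac\sigma2\|\bar x^k-x^k\|^2.\tag{3}$$

*The first inequality is strict if $i_{k+2}>i_k$. Moreover, with $d=x-x'$,*

$$E_{ij}(x,x')=\gamma\Big(2f\big(\tfrac{x+x'}2\big)+g_i(x)+g_j(x')\Big)+\tfrac12\|d\|^2-\tfrac\gamma4\langle d,Qd\rangle.\tag{4}$$

### 4.2 Global behavior

**Theorem 2 (Period-two law).** *Let $f$ be any quadratic, $\gamma>0$, and $g$ as in Definition 1. Every thresholding sequence satisfies exactly one of the following.*

*a) $E_k\to-\infty$ and $\|x^k\|\to\infty$.*

*b) For all large $k$, $i_{k+2}=i_k$ and $F_{k+2}=F_k$. There are a 2-cycle $(p,q)$ and constants $C$ and $\theta<1$ such that*

$$\|x^{2k}-p\|+\|x^{2k+1}-q\|\le C\theta^k.$$

**Corollary 1.** *Suppose in addition that $f$ and $g$ are bounded below. If $\gamma\le2/L$, then b) holds. If $\gamma\le1/L$, then also $p=q$, and $i_k$ and $F_k$ are eventually constant.*

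Thus IHT for least squares is stable on the whole stepsize range of gradient descent, provided that one compares $x^{k+2}$ with $x^k$. The longer steps also improve the guarantee on the objective.

**Corollary 2.** *Let $f$ be a quadratic that is bounded below. Suppose that $\langle d,Qd\rangle\ge\beta\|d\|^2$ on $C_{2s+s^*}$ for some $\beta>0$, and put $\kappa=L_s/\beta$. If $\gamma=4/(3L_s+\beta)$ and $s\ge\big(\frac{3\kappa+1}4\big)^2s^*$, then the limit cycle of every IHT sequence satisfies*

$$\tfrac12\big(f(p)+f(q)\big)\le\min_{C_{s^*}}f.$$

At $\gamma=1/L_s$, the sharp threshold is $\kappa^2s^*$ (Liu & Barber, 2020), with curvature measured on $C_{2s}$ rather than $C_{2s+s^*}$.

### 4.3 Genuine cycles in Gaussian problems

Let $A\in\mathbb R^{m\times n}$ have independent $N(0,1/m)$ entries. Let $y=Ax^\natural+\xi$ and $f(x)=\frac12\|Ax-y\|^2$, where $x^\natural$ and $\xi\ne0$ are deterministic. Assume that $\|x^\natural\|_0\le s/2$, and that every nonzero entry of $x^\natural$ has magnitude at least $4\|\xi\|$. Put $t=s-\|x^\natural\|_0$.

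**Theorem 3.** *For every $\delta\in(0,\frac1{10}]$ there is $a_0>0$ with the following property. Suppose that*

$$s\to\infty,\qquad n/s\to\infty,\qquad 2t\log(n/t)/m\to a\in(0,a_0].$$

*Then, with probability tending to one, $\delta_{3s}(A)\le\delta$ and the following hold.*

*a) The IHT sequence with $\gamma=1$ and $x^0=x^\natural$ converges to a genuine 2-cycle, and $\|p-q\|\ge a^3\|\xi\|/13$.*

*b) For every $\gamma\in[1+3\delta,\,2/(1+\delta)]$, there is no HT-stable stationary point, and every IHT sequence converges to a genuine 2-cycle.*

*c) For every $\gamma\le1/(1+\delta)$, every IHT sequence converges.*

The choice $x^\natural=0$ is allowed, in which case a) concerns the usual start at zero. The proof of a) shows that after two steps the energy is already below that of every fixed point. By Theorem 1, it stays there.

## 5 Examples

In these examples $s=1$, $\mathbf 1$ is the all-ones vector, and $\mathbf e_i$ are the coordinate vectors.

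**Example 1 (The constants are sharp).** Let $n=2$, $\gamma=1$, $0<\varepsilon<1$, and $f(x)=\frac12\|x-\mathbf 1\|^2-\varepsilon x_1x_2$. Then $\gamma L_s=1+\varepsilon$. For $\tau>0$, IHT maps $\tau\mathbf e_1$ to $(1+\varepsilon\tau)\mathbf e_2$, and symmetrically. The limit is a genuine 2-cycle. For $f=\frac12\|x\|^2$ and $\gamma>2$, every nonzero start diverges.

**Example 2 (A tie rule is needed).** For $f=\frac12\|x-\mathbf 1\|^2$ and $\gamma=1$, arbitrary tie-breaking can produce any sequence of coordinate vectors.

**Example 3 (The objective must be quadratic).** Let $n\ge3$, $\gamma=1$, $0<\varepsilon\le\frac1{10}$, and

$$f(x)=\tfrac12\|x-\mathbf 1\|^2-\varepsilon\sum_{i\in\mathbb Z/n}(1-\cos x_i)\sin x_{i+1}.$$

Bounding row sums gives $\|\nabla^2f-I\|\le5\varepsilon$. So $f$ is strongly convex and $\gamma L_s\le1+5\varepsilon$. At $x=\tau\mathbf e_i$ we have $x-\nabla f(x)=\mathbf 1+\varepsilon(1-\cos\tau)\mathbf e_{i+1}$. The map $\tau\mapsto1+\varepsilon(1-\cos\tau)$ is a contraction of $[1,1+2\varepsilon]$. Hence IHT started at $\mathbf e_1$ meets no tie for the largest entry, and converges to a cycle of length $n$.

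## 6 Conclusion

With a quadratic objective and a fixed tie rule, an IHT sequence converges, approaches a 2-cycle, or tends to infinity. The second possibility occurs for the standard stepsize under the restricted isometry property. We have not bounded the time of the last switch or the constants $C$ and $\theta$. Theorem 3 is asymptotic, and part a) does not cover a start at zero when the signal is nonzero. Rank constraints are not polyhedral and lie outside Theorem 2.

## A Appendix

We write $\Pi_K$ for the projection onto a closed convex cone $K$. The residual $z-\Pi_Kz$ lies in the polar cone and is orthogonal to $\Pi_Kz$. Also,

$$\|\Pi_Kz\|^2\ge2\langle z,w\rangle-\|w\|^2\qquad(w\in K).\tag{5}$$

We use the bound of Hoffman (1952): the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities.

**Definition 5 (Switches and runs).** In a word $i_{k_0},\dots,i_{k_1}$, a time $k_0<k<k_1$ is a *switch* if $i_{k+1}\ne i_{k-1}$. Link $k-1$ to $k+1$ whenever $k$ is not a switch. The resulting classes of times are *runs*. The *edge* of $k$ is the ordered pair (run of $k$, run of $k+1$). The *pattern* records the runs, their labels and the edges, but not the lengths of the runs. A *window* is a restriction to an interval of times.

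A word with $J$ switches has $J+2$ runs, so there are finitely many patterns for each $J$. As one moves along a run, the run containing the intermediate time changes at most $J$ times.

### A.1 Proof of Theorem 1

The function $(i,x)\mapsto E_{i\,i_{k+1}}(x,x^{k+1})$ differs by a constant from the objective of (2) at $x^{k+1}$. Since $W$ is symmetric, its minimum is $E_{k+1}$. This minimum is not attained with $i<i_{k+2}$. This proves the first inequality and its strict form. The second follows from strong convexity, and (4) follows by expanding. ∎

### A.2 Finite switching for cones

Fix a symmetric matrix $W$ on $\mathbb R^n$ with $\|W\|\le1$, and finitely many vectors $a_l$. Let $\mathcal K$ be the finite family of cones obtained by requiring each $\langle a_l,x\rangle$ to be nonnegative, zero, or unrestricted.

**Definition 6 (Path).** A *path of rank $d$* consists of:

- a word $i_0,\dots,i_T$ with letters in $\{1,\dots,N\}$;
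- subspaces $V_k\in\mathcal K$, with orthogonal projectors $P_k$, and $d$-dimensional subspaces $U_k\subseteq V_k$, both depending only on the run of $k$;
- cones $K_k\in\mathcal K$ for $k<T$, depending only on the edge of $k$, with $U_k\subseteq K_k\subseteq V_k$;
- vectors $e_k\in V_k\cap U_k^\perp$.

These must satisfy the following conditions.

(P1) $P_{k+1}WU_k=U_{k+1}$, and $Ww\perp U_{k+1}$ for all $w\in\operatorname{span}K_k\cap U_k^\perp$.

(P2) $e_{k+1}-P_{k+1}We_k\in U_{k+1}$.

(P3) For $0<k<T$,
$$\|e_{k+1}\|^2\ge\|\Pi_{K_{k-1}}We_k\|^2+4\|e_k\|\operatorname{dist}(e_k,K_k),$$
with strict inequality if $i_{k+1}>i_{k-1}$.

The spaces $U_k$ hold directions that have already been removed. The proof below shows that many switches always allow one more direction to be removed.

**Proposition 1.** *The number of switches of a path is bounded by a constant depending only on $W$, $\mathcal K$ and $N$.*

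*Proof.* Suppose not, and let $d\le n$ be the largest rank for which the number of switches is unbounded. Fix any $J>n$. We construct a path of rank $d+1$ with $J$ switches, which contradicts the choice of $d$.

If some $e_k$ vanishes, all later ones vanish by (P2). By (P3), the labels of each parity are then nonincreasing, so at most $2N$ further switches occur. We may therefore restrict to paths with all $e_k\ne0$.

**Step 1: a monotone quantity.** Put $v_k=e_k/\|e_k\|$ and

$$R_k=\frac{\|e_{k+1}\|}{\|e_k\|},\qquad S_k=\|\Pi_{K_{k-1}}Wv_k\|,\qquad \epsilon_k=\operatorname{dist}(v_k,K_k).$$

By (P2), $R_k=\langle Wv_k,v_{k+1}\rangle\le1$. By (P3), $R_k^2\ge S_k^2+4\epsilon_k$.

Let $w=\Pi_{K_k}Wv_{k+1}$. The vector $Wv_{k+1}-w$ is polar to $K_k$ and has norm at most one. Hence $\langle w,v_k\rangle\ge R_k-\epsilon_k$, which gives $\|w-R_kv_k\|^2\le S_{k+1}^2-R_k^2+2\epsilon_k$. Thus

$$S_{k+1}^2-S_k^2\ \ge\ \|w-R_kv_k\|^2+(R_k^2-S_k^2-4\epsilon_k)+2\epsilon_k.\tag{6}$$

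All three terms are nonnegative, so $S_k$ is nondecreasing in $[0,1]$.

A path with many switches contains many disjoint windows with exactly $J$ switches. We can therefore choose a sequence of such windows $[k_0,k_1]$, with $k_0\ge1$, along which $S_{k_1}-S_{k_0}\to0$. Pass to a subsequence on which $S_{k_0}\to\lambda$, and on which the pattern, the $V_k$ and the $K_k$ are the same. All limits below are along this sequence, uniformly over the times in a window. For $k_0\le k<k_1$, inequality (6) gives

$$R_k\to\lambda,\qquad \epsilon_k\to0,\qquad \Pi_{K_k}Wv_{k+1}-\lambda v_k\to0.\tag{7}$$

Since $\Pi_{K_k}v_k\in K_k\cap U_k^\perp$, condition (P1) bounds the $U_{k+1}$-component of $Wv_k$ by $\epsilon_k$. Therefore

$$P_{k+1}Wv_k-\lambda v_{k+1}\to0.\tag{8}$$

**Step 2: $\lambda>0$.** Let $Y_{k_0}=V_{k_0}$ and $Y_{k+1}=P_{k+1}WY_k$. By induction, $Y_k$ contains $U_k$ and $e_k$. The dimension of $Y_k$ can drop at most $n$ times, so $P_{k+1}W$ is injective on $Y_k$ for some $k\le k_0+n<k_1$. Only finitely many such restricted maps occur, so their singular values have a common lower bound $c>0$. By (P1) and (P2), $e_{k+1}=P_{k+1}W(e_k+u)$ for some $u\in U_k$. As $u\perp e_k$, we get $R_k\ge c$. Hence $\lambda\ge c$.

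**Step 3: $v_k$ is almost constant on runs.** Suppose that $k$ is not a switch. Then $V_{k+1}=V_{k-1}$ and $U_{k+1}=U_{k-1}$. By (P1) and symmetry, $We_{k-1}\perp U_k$ and $We_k\perp U_{k+1}$. Hence

$$e_{k+1}=Be_{k-1},\qquad B=P_{k-1}WP_kWP_{k-1},\qquad \langle v_{k-1},v_{k+1}\rangle=R_{k-1}/R_k\to1.$$

It follows that $(B-\lambda^2I)v_{k\pm1}\to0$. The matrix $B$ is symmetric and belongs to a finite set, so $v_{k\pm1}$ lie within $o(1)$ of $\ker(B-\lambda^2I)$. Their projections onto this kernel are positive multiples of each other. So the unit vectors along a part of a run with constant $B$ all lie within $o(1)$ of one vector. The matrix $B$ changes at most $J$ times along a run, so the same holds on the whole run.

Pass to a subsequence again. There are fixed unit vectors $u_k\in V_k$, one for each run, with $v_k-u_k\to0$. By (7) and (8),

$$u_k\in K_k,\qquad P_{k+1}Wu_k=\lambda u_{k+1},\qquad \Pi_{K_k}Wu_{k+1}=\lambda u_k.$$

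Thus $\nu_k:=Wu_{k+1}-\lambda u_k$ is polar to $K_k$ and orthogonal to $u_k$ and $U_k$. Define

$$K_k'=(K_k+\mathbb Ru_k)\cap\nu_k^\perp.$$

This is a face of the tangent cone of $K_k$ at $u_k$, so it belongs to $\mathcal K$. It depends only on the edge, and not on the window.

**Step 4: the new path.** Fix a late window, and let $\tilde u_k$ be the component of $u_k$ orthogonal to $U_k$. Since $v_k\perp U_k$, we have $\tilde u_k-u_k\to0$. By (P1), $P_{k+1}W\tilde u_k=\lambda\tilde u_{k+1}$.

Put $\tilde\nu_k=W\tilde u_{k+1}-\lambda\tilde u_k$. As linear functionals, $\tilde\nu_k$ and $\nu_k$ agree on $\operatorname{span}K_k$. Indeed, both vanish on $U_k$, and they agree on $\operatorname{span}K_k\cap U_k^\perp$ by (P1). Evaluating at $\tilde u_k$ gives $\|\tilde u_{k+1}\|=\|\tilde u_k\|$. Divide all $\tilde u_k$ and $\tilde\nu_k$ by this common norm. Now $\|\tilde u_k\|=1$ and $\|\tilde\nu_k\|\le1$, and on $\operatorname{span}K_k$ the functional $\tilde\nu_k$ is a $1+o(1)$ multiple of $\nu_k$.

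Define

$$U_k'=U_k\oplus\mathbb R\tilde u_k,\qquad \alpha_k=\langle e_k,\tilde u_k\rangle,\qquad e_k'=e_k-\alpha_k\tilde u_k.$$

Then $U_k'\subseteq K_k'$, $\alpha_k=(1+o(1))\|e_k\|$, and $\|e'_k\|=o(\|e_k\|)$. For $w\in\operatorname{span}K_k'$ orthogonal to $U_k'$,

$$\langle Ww,\tilde u_{k+1}\rangle=\lambda\langle w,\tilde u_k\rangle+\langle w,\tilde\nu_k\rangle=0.$$

So the primed data satisfy (P1), and (P2) is immediate.

**Step 5: verification of (P3).** Let $k_0<k<k_1$. Put $D=\operatorname{dist}(e_k,K_k)$ and $\omega=\langle\tilde\nu_k,e_k\rangle$. Then

$$\alpha_{k+1}=\lambda\alpha_k+\omega,\qquad \omega\le D,$$

where the inequality follows from polarity.

Let $w'=\Pi_{K'_{k-1}}We_k'$. By the new (P1), $We'_k\perp U'_{k-1}$. Hence $w'\perp U'_{k-1}$, and so $Ww'\perp\tilde u_k$.

Near $u_{k-1}$, the polyhedral cone $K_{k-1}$ coincides with $u_{k-1}$ plus its tangent cone. Since $\|w'\|=o(\alpha_k)$ and $U_{k-1}\subseteq K_{k-1}$, the vector $\lambda\alpha_k\tilde u_{k-1}+w'$ belongs to $K_{k-1}$. Using it in (5) gives

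$$\|\Pi_{K_{k-1}}We_k\|^2\ge\lambda^2\alpha_k^2+\|w'\|^2.$$

Substitute this and $\|e_{k+1}\|^2=\|e'_{k+1}\|^2+\alpha_{k+1}^2$ into the old (P3). We obtain

$$\|e'_{k+1}\|^2-\|w'\|^2\ \ge\ 4\|e_k\|D-\omega(\alpha_{k+1}+\lambda\alpha_k)\ \ge\ \tfrac\lambda2\|e_k\|(D+|\omega|).\tag{9}$$

The first inequality is strict if $i_{k+1}>i_{k-1}$. For the second, note that $\alpha_{k+1}+\lambda\alpha_k$ lies between $\lambda\|e_k\|$ and $3\|e_k\|$, and treat the cases $\omega<0$ and $0\le\omega\le D$ separately.

Hoffman's bound, applied to $\Pi_{K_k}e_k$, gives

$$\operatorname{dist}(e'_k,K_k')=\operatorname{dist}(e_k,K'_k)\le H(D+|\omega|),$$

with $H$ independent of the window. Since $\|e_k'\|=o(\|e_k\|)$, inequality (9) implies the new (P3) for late windows. We have constructed a path of rank $d+1$ with $J$ switches. ∎

### A.3 Proof of Theorem 2

Suppose first that $E_k\to-\infty$. Then $\|x^k\|+\|x^{k+1}\|\to\infty$. For each label, the minimizer in (2) is a Lipschitz function of $x^k$, so $\|x^{k+1}\|\le C(1+\|x^k\|)$. This gives a). From now on, assume that $E_k\downarrow E_\infty>-\infty$.

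**Step 1: normalization.** Replace each piece by the list of its nonempty faces, in order of increasing dimension. The iterates and energies do not change, and the new label records both the old label and the active face. Each iterate now lies in the relative interior of its piece.

Next, parametrize the affine hull of $M_i$ as $o_i+\Lambda_iz$, $z\in\mathbb R^{n_i}$, so that $h_i=\frac12\|z\|^2+\text{const}$. Represent this point by $(z,1)$ in the $i$-th summand of $\bigoplus_i\mathbb R^{n_i+1}$. Let $\Lambda$ be the linear map that sends $(z,\tau)$ in that summand to $\Lambda_iz+\tau o_i$. Replace $W$ and $b$ by $\Lambda^\top W\Lambda$ and $\Lambda^\top b$. For $k\ge1$ this gives the same iteration, and the old iterates are the images of the new ones under $\Lambda$.

We may therefore assume that $h_i=\frac12\|x\|^2+\text{const}$. Let $V_k$ be the direction space of the affine hull of $M_{i_k}$, and let $P_k$ be its projector. Then

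$$P_{k+1}(x^{k+1}-Wx^k-b)=0.\tag{10}$$

Write each piece as a system of inequalities $\langle a_l,x\rangle\ge t_l$, and use these $a_l$ to define $\mathcal K$. The point $\bar x^k$ is the projection of $Wx^{k+1}+b$ onto $M_{i_k}$. Hence

$$\bar x^k-Wx^{k+1}-b=\sum_l\mu_{k,l}a_l,\tag{11}$$

where $\mu_{k,l}\ge0$, and $\mu_{k,l}>0$ only for constraints that are tight at $\bar x^k$. By (3), $\bar x^k-x^k\to0$ and $E(\bar x^k,x^{k+1})\to E_\infty$.

**Step 2: between switches.** If $k$ is not a switch, then $x^{k+1}=\bar x^{k-1}$. So $x^{k+1}-x^{k-1}\to0$ along such times. By (10),

$$x^{k+1}=Bx^{k-1}+b',\qquad B=P_{k-1}WP_kWP_{k-1}\succeq0,$$

where $B$ and $b'$ depend only on $(i_{k-1},i_k)$.

If such a map is used infinitely often, it has a fixed point $x^\circ$, because the range of $I-B$ is closed. The component of $x^{k-1}-x^\circ$ in $\ker(I-B)$ is unchanged by the map. The orthogonal component of $x^{k\pm1}-x^\circ$ is $O(\|x^{k+1}-x^{k-1}\|)$. This has two consequences.

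- In late windows with a fixed number of switches, the iterates in each run differ by $o(1)$.
- If there are finitely many switches, the even and odd iterates converge linearly, because the orthogonal component tends to zero under the powers of a symmetric matrix. Passing to the limit in (2) shows that the limits form a 2-cycle.

It remains to exclude infinitely many switches.

**Step 3: exact stationary points.** Suppose that there are infinitely many switches, and let $J$ be arbitrary. Take windows tending to infinity, each with $J$ switches and with a common pattern.

In each window, choose a representative time for every edge, and keep its multipliers from (11). For each run, consider the slacks $\langle a_l,x^k\rangle-t_l$ of the constraints of its piece. After passing to a subsequence, each of these finitely many multipliers and slacks either tends to zero or stays above a positive constant. Call it *small* or *large* accordingly.

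Consider unknown points $u_k$, one for each run, and multipliers $\hat\mu_{k,l}$, one family for each edge. Impose the linear equations

$$P_{k+1}(u_{k+1}-Wu_k-b)=0,\qquad u_k-Wu_{k+1}-b=\sum_l\hat\mu_{k,l}a_l,$$

and require the small slacks and small multipliers to vanish. This system is the same for all windows. By (10) and (11), the actual iterates and multipliers satisfy it up to $o(1)$. It is therefore consistent, and each window has an exact solution within $o(1)$ of its data. For late windows, $u_k\in M_{i_k}$, and the large slacks and multipliers remain bounded away from zero.

A constraint with a large multiplier is tight at $\bar x^k$ for the representative time $k$. Its slack is thus small, so it is tight at $u_k$. Let $\mathcal A_k$ be the part of the affine hull of $M_{i_k}$ on which all such constraints are tight. Then $(u_k,u_{k+1})$ is a critical point of $E$ on $\mathcal A_k\times\operatorname{aff}M_{i_{k+1}}$.

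A quadratic has at most one critical value on an affine space, so $E(u_k,u_{k+1})$ does not depend on the window. The representative pair $(\bar x^k,x^{k+1})$ lies in the same affine space, at distance $o(1)$. Hence $E(u_k,u_{k+1})=E_\infty$. With $\ell_k(w)=\sum_l\hat\mu_{k,l}\langle a_l,w\rangle$, we obtain, for $w\in V_k$ and $w'\in V_{k+1}$,

$$E(u_k+w,u_{k+1}+w')=E_\infty+\ell_k(w)+\tfrac12\|w\|^2+\tfrac12\|w'\|^2-\langle w,Ww'\rangle.\tag{12}$$

**Step 4: the errors form a path.** Let $e_k=x^k-u_k$. It tends to zero, lies in the tangent cone of $M_{i_k}$ at $u_k$, and satisfies $e_{k+1}=P_{k+1}We_k$. Let $K_k\in\mathcal K$ be the face of this tangent cone on which $\ell_k=0$. It does not depend on the window. Since the nonzero multipliers are bounded away from zero, Hoffman's bound gives

$$\operatorname{dist}(e_k,K_k)\le H\ell_k(e_k).$$

For an interior time $k$, put $w=\Pi_{K_{k-1}}We_k$. For late windows, $u_{k-1}+w\in M_{i_{k-1}}$. By (12),

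$$E_k=E_\infty+\ell_k(e_k)+\tfrac12\|e_k\|^2-\tfrac12\|e_{k+1}\|^2,$$

$$E(u_{k-1}+w,x^k)=E_\infty+\tfrac12\|e_k\|^2-\tfrac12\|w\|^2.$$

By Theorem 1, the first quantity is at most the second, and strictly smaller if $i_{k+1}>i_{k-1}$. Put $\Theta=\max(1,\|W\|)$. Since $e_k\to0$, late windows satisfy

$$\|e_{k+1}\|^2-\|w\|^2\ \ge\ 2\ell_k(e_k)\ \ge\ 4\Theta^2\|e_k\|\operatorname{dist}(e_k,K_k),$$

with the same strictness. The vectors $\Theta^{-k}e_k$ therefore form a path of rank zero for $W/\Theta$, with $J$ switches. As $J$ was arbitrary, this contradicts Proposition 1. ∎

### A.4 Proof of Corollary 1

If $\gamma\le2/L$, then (4) shows that $E$ is bounded below. So b) holds.

Now let $\gamma\le1/L$. Use faces as labels, as in Step 1 above, and let $i$ and $j$ be the eventual even and odd labels. Since $B\succeq0$ in Step 2, there are finite sums $X(\tau)$ and $Y(\tau)$ of terms $\lambda^\tau w_\lambda$, with $\lambda\in(0,1]$, that interpolate the late even and odd iterates, respectively.

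A real sum of this form has a constant sign, possibly zero, for large $\tau$. So a polynomial inequality in these curves that holds for all large even $\tau$, or for all large odd $\tau$, holds for all large real $\tau$. This applies to strict inequalities too. In particular, $X(\tau)\in M_i$ and $Y(\tau)\in M_j$ for large $\tau$.

Write $\phi_i(w;x)=h_i(w)-\langle w,Wx+b\rangle$. Optimality in (2), at even and at odd times, gives for all large $\tau$

$$\phi_j(Y(\tau+1);X(\tau))\le\phi_i(X(\tau+1);X(\tau)),$$

$$\phi_i(X(\tau+1);Y(\tau))\le\phi_j(Y(\tau+1);Y(\tau)).$$

If $i\ne j$, one inequality is strict by the tie rule. If $i=j$ and $p\ne q$, both are strict by strong convexity. In either case, adding them gives

$$\langle Z(\tau+1),WZ(\tau)\rangle<0,\qquad Z=X-Y.$$

The coefficients of $Z$ lie in $\operatorname{span}(M_i-M_j)$, where the form $\langle\cdot,W\cdot\rangle$ is positive semidefinite. Coefficients that are null for this form contribute nothing. If any others remain, the one with the largest $\lambda$ makes the expression positive for large $\tau$. This is a contradiction, so $i=j$ and $p=q$. ∎

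### A.5 Proof of Corollary 2

Corollary 1 provides the cycle $(p,q)$. Let $w\in C_{s^*}$ and $\rho=\sqrt{s^*/s}$. Liu & Barber (2020, Lemma 1) show that

$$\langle z-x,w-x\rangle\le\tfrac\rho2\|w-x\|^2\qquad\text{for }x\in H_s(z).$$

Put $\bar p=(p+q)/2$, $d=(p-q)/2$ and $v=w-\bar p$. Apply the inequality to both steps of the cycle and add. This gives

$$4\|d\|^2-2\gamma\langle d,Qd\rangle-2\gamma\langle\nabla f(\bar p),v\rangle\le\rho(\|v\|^2+\|d\|^2).$$

Expanding $f$ about $\bar p$, we conclude that

$$2\gamma\Big(f(w)-\tfrac{f(p)+f(q)}2\Big)\ge(4-3\gamma L_s-\rho)\|d\|^2+(\gamma\beta-\rho)\|v\|^2.$$

Both coefficients equal $\frac4{3\kappa+1}-\rho$, which is nonnegative. ∎

### A.6 Proof of Theorem 3

Rescale so that $\|\xi\|=1$. All estimates hold with probability tending to one. Note that $s/m\to0$.

Gaussian matrices satisfy $\delta_{3s}\le\delta$ with probability tending to one when $m\to\infty$ and $m\ge C\delta^{-2}s\log(en/s)$ (Foucart & Rauhut, 2013, Chapter 9). Choose $a_0\le\frac12$ small enough for this. Then $L_s\le1+\delta$. Corollary 1 gives c), and gives convergence to a 2-cycle in a) and b).

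**Step 1: basic estimates.** Let $S^\natural=\operatorname{supp}x^\natural$, $\zeta=A^\top\xi$ and $\tau^2=2\log(n/t)/m$. The entries of $\zeta$ are independent $N(0,1/m)$, and $t\tau^2\to a$. Also $\|\zeta_{S^\natural}\|\to0$.

For each fixed $\eta\in(0,1)$, the number of $j\notin S^\natural$ with $|\zeta_j|\ge(1-\eta)\tau$ is binomial with mean much larger than $t$. Moreover, $\mathbb E\sum_j(\zeta_j^2-\tau^2)_+=O(t/m)$. So, outside $S^\natural$, the $2t$ largest $|\zeta_j|$ are at least $(1-o(1))\tau$, and the squares of the $t$ largest sum to $a+o(1)$.

Let $x\in C_s$, $z=x-\nabla f(x)$ and $x^+\in H_s(z)$. On $\operatorname{supp}x^+\cup S^\natural$, the point $x^+$ is at least as close to $z$ as $x^\natural$ is. Since $z-x^\natural=(I-A^\top A)(x-x^\natural)+\zeta$, this gives

$$\|x^+-x^\natural\|\le2\delta\|x-x^\natural\|+2\sqrt{1+\delta}\le0.2\|x-x^\natural\|+2.1.$$

Hence all iterates in a), their limits, and all HT-stable points for $\gamma=1$ lie within $2.625$ of $x^\natural$. Their supports therefore contain $S^\natural$.

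**Step 2: proof of b).** A point that is HT-stable for some stepsize is HT-stable for every smaller one. So suppose that $x$ is HT-stable for $\gamma=1+3\delta$.

Choose $S\supseteq\operatorname{supp}x\supseteq S^\natural$ with $|S|=s$, and put $u=x-x^\natural$. From $\nabla_Sf(x)=0$ we get $(1-\delta)\|u\|\le\|\zeta_S\|\le\sqrt a+o(1)$. By Step 1, there is a set $T$ of $t$ indices outside $S$ with $\|\zeta_T\|\ge\sqrt a-o(1)$. Stability gives

$$\|u\|\ge\|x_{S\setminus S^\natural}\|\ge\gamma\|\nabla_Tf(x)\|\ge\gamma\big(\sqrt a-\delta\|u\|-o(1)\big).$$

Together these imply $\gamma(1-2\delta)\le1+o(1)$, which is false. This proves b).

For the rest of the proof, let $\gamma=1$. Then (4) becomes

$$E(x,x')=\tfrac12\|x-x'\|^2+\langle y-Ax,\,y-Ax'\rangle.$$

**Step 3: the energy of a single point is large.** For a fixed $S\supseteq S^\natural$ of size $s$, the squared distance from $y$ to the range of $A_S$ equals that of $\xi$. It has the law of $X/(X+Y)$, with $X\sim\chi^2_{m-s}$ and $Y\sim\chi^2_s$ independent.

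Fix $\theta\in(0,1)$ and let $\eta=s/m$. Markov's inequality for $\exp\big(\frac{1-\eta}{2\theta}(\theta Y-(1-\theta)X)\big)$ gives

$$\mathbb P\Big(\frac X{X+Y}\le\theta\Big)\le\eta^{-s/2}\Big(1+\frac{(1-\eta)(1-\theta)}\theta\Big)^{-(m-s)/2}=e^{\frac m2(\log\theta+o(1))}.$$

There are at most $(en/t)^t=e^{\frac m2(a+o(1))}$ such sets $S$. By a union bound, every $x\in C_s$ whose support contains $S^\natural$ satisfies

$$E(x,x)\ge e^{-a}-o(1)\ge1-a+\tfrac{a^2}2-\tfrac{a^3}6-o(1).\tag{13}$$

**Step 4: the energy after two steps is smaller.** The restricted isometry bound gives $|\zeta_j|\le1.05$ for all $j$. So the first step keeps $S^\natural$ together with the $t$ largest remaining $|\zeta_j|$. Call this index set $S_1$. Then $x^1=x^\natural+u$, where $u=\zeta_{S_1}$ and $\|u\|^2\to a$.

Write $A=\xi\zeta^\top+A'$, where $A'=(I-\xi\xi^\top)A$ is independent of $\zeta$. Then $\|A'u\|^2\to a$, and

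$$r:=y-Ax^1=(1-\|u\|^2)\xi-A'u.$$

Condition on $\zeta$ and on the columns of $A'$ in $S_1$. For $j\notin S_1$,

$$(A^\top r)_j=(1-\|u\|^2)\zeta_j+\|A'u\|\,\omega_j,$$

where the $\omega_j$ are independent $N(0,1/m)$.

Put $R=(1-a)^2+a$, $\cos\varphi=(1-a)/\sqrt R$ and $\sin\varphi=\sqrt{a/R}$. Fix $\eta\in(0,1)$. The number of $j\notin S_1$ with $\zeta_j\ge(1-\eta)\tau\cos\varphi$ is

$$t\,(n/t)^{1-(1-\eta)^2\cos^2\varphi+o(1)}.$$

Here removing the $s\le2t$ indices of $S_1$ is negligible, since the exponent is positive. Each of these indices independently satisfies $\omega_j\ge(1-\eta)\tau\sin\varphi$ with probability $(n/t)^{-(1-\eta)^2\sin^2\varphi+o(1)}$. The conditional expected number of successes is much larger than $t$, so at least $t$ occur. Each success has $(A^\top r)_j\ge(1-\eta-o(1))\tau\sqrt R$.

As $\eta$ is arbitrary, there is a set $T$ of $t$ indices outside $S_1$ such that $w=(A^\top r)_T$ satisfies $\|w\|^2\ge aR-o(1)$. The point $x^2$ minimizes $E(x^1,\cdot)$ over $C_s$, and $x^\natural+w\in C_s$. Therefore

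$$E_1\le E(x^1,x^\natural+w)=1-\tfrac12\|u\|^2-\tfrac12\|w\|^2\le1-a+\tfrac{a^2}2-\tfrac{a^3}2+o(1).\tag{14}$$

**Step 5: proof of a).** By Theorem 1, the limit cycle satisfies $E(p,q)\le E_1$. Combining (13), (14) and Step 1 gives

$$\tfrac{a^3}3-o(1)\le E(p,p)-E(p,q)\le\|Ap-y\|\,\|A(p-q)\|\le4\|p-q\|.$$

The last inequality uses $\|Ap-y\|\le1+1.05\cdot2.625$ and $\|A(p-q)\|\le1.05\|p-q\|$. Hence $\|p-q\|\ge a^3/13$ with probability tending to one. ∎
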